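# Label-Dependent and Label-Independent Centers in Sparse Kernel Learning: A Sharp Quadratic Law

Claude

*Autonomous unpublished manuscript*

Sparse suboptimal solutions to regularized kernel learning are compared according to whether their centers are selected with or without knowledge of the labels. For every kernel and every sample of $m$ inputs, the worst-case accuracy of the best $n$ label-dependent centers is shown to be nearly attained by one fixed set of $O(n^2\ln m)$ centers. No assumption on the spectrum, coherence, or conditioning of the Gram matrix is needed. The order $n^2\ln m$ is proven to be optimal, already for the gaussian kernel and binary labels, and the exponent 2 remains optimal for samples of polynomial size. The same law is derived for weighted integration and $L_2$ recovery on finite sets.

## 1 Introduction

Let $X$ be a nonempty set and $K$ a positive-semidefinite (psd) kernel on $X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Given inputs $x_1,\dots,x_m\in X$, a label vector $y\in\mathbb R^m$, and $\gamma>0$, Tikhonov regularization minimizes

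$$
\Phi_y(f)=\mathcal E_y(f)+\gamma\|f\|_K^2,\qquad \mathcal E_y(f)=\frac1m\sum_{i=1}^m\bigl(f(x_i)-y_i\bigr)^2. \tag{1.1}
$$

The minimizer generally involves all $m$ units $K_{x_i}=K(x_i,\cdot)$. Gnecco and Sanguineti (2010), following Zhang (2002) and Kůrková and Sanguineti (2005), estimated how much is lost when only $n$ of them are kept. They did so for problem 1.1 and for Ivanov, Phillips, and Miller regularizations.

In those estimates, the $n$ centers may change with $y$. The algorithms that Gnecco and Sanguineti list for finding them differ on exactly this point. Greedy methods such as kernel matching pursuit (Vincent & Bengio, 2002) use the labels. Methods based on low-rank approximation of the Gram matrix (Smola & Schölkopf, 2000) do not. We ask how much sparsity the labels can buy.

The two approaches have mostly been analyzed separately. Label-independent guarantees are expressed through the effective dimension and related spectral quantities (Bach, 2013; El Alaoui & Mahoney, 2015; Rudi, Camoriano, & Rosasco, 2015). The sharpest bounds of this kind come from sampling theory (Dolbeault, Krieg, & Ullrich, 2023; Chkifa, Dolbeault, Krieg, & Ullrich, 2026). Benefits of using the labels were reported by Bach and Jordan (2005) and proven for greedy interpolation in the supremum norm (see Santin, Wenzel, & Haasdonk, 2023).

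Gnecco, Kůrková, and Sanguineti (2011) compared $n$-term approximation with arbitrary linear approximators. Xun (2026) compared the choice of inducing variables before and after the labels are seen, when these may be arbitrary linear functionals. We know of no earlier sharp comparison in which both competitors must use kernel units centered at the data.

Our contributions are the following.

- Theorem 1 states that $O(n^2\ln(em/n)/\delta^2)$ centers chosen without the labels match, within a factor $1+\delta$, the worst-case error of the best $n$ centers chosen with them. It holds for every kernel, every sample, and every ellipsoid of labels. Theorem 2 is a counterpart for binary labels.
- Theorem 3, the main result, shows that the quadratic cost is real. For the gaussian kernel, there are samples on which $n$ label-dependent centers are nearly optimal for every label vector, while order $n^2\ln m$ label-independent centers do hardly better than the zero function on suitable binary labels.
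- Theorem 4 gives, on finite sets, a sharp converse to the standard inequality between integration errors and sampling numbers.

Section 2 fixes the notation. Sections 3 and 4 contain the upper estimates, and section 5 the lower one. Section 6 treats integration and recovery, and section 7 discusses algorithms. Standard tools are collected in the appendix.

## 2 Label-Dependent Versus Label-Independent Centers

We write $[m]=\{1,\dots,m\}$ and denote the Gram matrix by $\mathcal K$. Norms of vectors and matrices are the Euclidean and operator norms. For $1\le n\le m$, we let

$$
\kappa=n\ln(em/n),\qquad\text{so that}\qquad n\le\kappa,\quad \ln\tbinom mn\le\kappa .
$$

For $S\subseteq[m]$, let $V_S=\operatorname{span}\{K_{x_i}:i\in S\}$ and

$$
\Delta(S,y)=\min_{f\in V_S}\Phi_y(f)-\min_{f\in\mathcal H_K}\Phi_y(f).
$$

For a compact set $\mathcal Y$ of label vectors, the two quantities to be compared are

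$$
\operatorname{dep}_n(\mathcal Y)=\max_{y\in\mathcal Y}\ \min_{|S|\le n}\Delta(S,y),\qquad
\operatorname{ind}_N(\mathcal Y)=\min_{|T|\le N}\ \max_{y\in\mathcal Y}\Delta(T,y). \tag{2.1}
$$

In both, the coefficients are fitted with full knowledge of $y$. Clearly $\operatorname{dep}_n\le\operatorname{ind}_n$.

By an *ellipsoid* we mean a linear image of a Euclidean unit ball. One example is the set $\mathbb B=\{y:\|y\|^2\le m\}$ of labels with mean square at most 1. Another is the set of data vectors of the functions in the unit ball of $\mathcal H_K$.

The following well-known fact turns the comparison into a geometric one.

**Proposition 1 (projection form).** *There are a real Hilbert space $\mathcal H$, vectors $v_1,\dots,v_m\in\mathcal H$, and a linear map $A:\mathbb R^m\to\mathcal H$ such that*

$$
\Delta(S,y)=\|(I-P_S)Ay\|^2, \tag{2.2}
$$

*where $P_S$ is the orthogonal projector onto $\operatorname{span}\{v_i:i\in S\}$. Moreover,*

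$$
m\min_{f\in\mathcal H_K}\Phi_y(f)=y^T\bigl(I+\mathcal K/(m\gamma)\bigr)^{-1}y. \tag{2.3}
$$

**Proof.** By the representer theorem, the minimizer is $Ay=\sum_ic_iK_{x_i}$ with $c=(\mathcal K+m\gamma I)^{-1}y$. Substitution gives equation 2.3. Let $\mathcal H$ be $\mathcal H_K$ with squared norm $\frac1m\sum_if(x_i)^2+\gamma\|f\|_K^2$, and let $v_i=K_{x_i}$. Expanding $\Phi_y$ at its minimizer gives $\Phi_y(f)-\Phi_y(Ay)=\|f-Ay\|_{\mathcal H}^2$. ∎

The definitions 2.1 make sense for every function $\Delta$ of the form 2.2, and we use them in this generality.

## 3 Estimates for Ellipsoids of Labels

**Theorem 1 (quadratic upper bound).** *Let $\Delta$ have the form 2.2, $\mathcal Y$ be an ellipsoid, $1\le n\le m$, and $0<\delta\le1$. Then*

$$
\operatorname{ind}_N(\mathcal Y)\le(1+\delta)\operatorname{dep}_n(\mathcal Y)\qquad\text{for every }N\ge\frac{34\,n^2\ln(em/n)}{\delta^2}.
$$

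*In particular, this holds for problem 1.1 with every psd kernel, every input sample, and every $\gamma>0$.*

After composing $A$ with a linear map, we may take $\mathcal Y$ to be a Euclidean unit ball. It suffices to prove $\operatorname{ind}_N\le(1+\delta)\varepsilon$ for every $\varepsilon>\operatorname{dep}_n$, and by rescaling $A$ we may take $\varepsilon=1$.

Let $R_S=A^*(I-P_S)A$. Then $0\preceq R_T\preceq R_S$ for $S\subseteq T$, and $R_\emptyset-R_S$ has rank at most $|S|$. Our hypothesis becomes:

$$
\text{for every }u\text{ there is }S\text{ with }|S|=n\text{ and }u^TR_Su\le\|u\|^2. \tag{3.1}
$$

For a psd matrix $R$ with eigenvalues $\lambda_j$, define

$$
\Psi(R)=\sum_{j:\lambda_j>1}\ln\lambda_j .
$$

The first lemma finds a starting set with small $\Psi$, however large $A$ may be.

**Lemma 1.** *Under condition 3.1, there is a set $S$ with $|S|=n$ and $\Psi(R_S)\le5.4\,\kappa$.*

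**Proof.** Let $E$ be spanned by the eigenvectors of $R_\emptyset$ with eigenvalue larger than 1. If $E=\{0\}$, every $S$ works. Otherwise, let $g$ be a standard gaussian vector in $E$. By condition 3.1, some $S$ satisfies $g^TR_Sg\le\|g\|^2$ with probability at least $\binom mn^{-1}$.

Put $\tilde R=R_S+(I-R_\emptyset)_+$, where the subscript denotes the positive part. This matrix has three properties:

- Its compression to $E$ equals that of $R_S$.
- Its compression to $E^\perp$ is at most $I$.
- It has at most $n$ eigenvalues below 1, because it differs by a matrix of rank at most $n$ from $R_\emptyset+(I-R_\emptyset)_+\succeq I$.

By Markov's inequality and the first property,

$$
\tbinom mn^{-1}\le\mathbb E\exp\Bigl(-\tfrac14g^T(\tilde R-I)g\Bigr)=\det\Bigl(\tfrac12(I+\tilde R)\big|_E\Bigr)^{-1/2}.
$$

Fischer's inequality and the second property now give $\det\frac12(I+\tilde R)\le\binom mn^2$. In this determinant, an eigenvalue $\lambda\ge1$ of $\tilde R$ contributes a factor at least $\sqrt\lambda$. Each of the others contributes at least $1/2$. Hence,

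$$
\Psi(R_S)\le\Psi(\tilde R)\le4\ln\tbinom mn+2n\ln2\le5.4\,\kappa.\qquad∎
$$

The second lemma shows that serving the currently worst label vector reduces $\Psi$.

**Lemma 2.** *Let $0\preceq R'\preceq R$, and let $u$ be a unit eigenvector for the largest eigenvalue $\lambda>1$ of $R$. If $u^TR'u\le1$, then*

$$
\Psi(R)-\Psi(R')\ge\frac{(\lambda-1)^2}{\lambda(2\lambda-1)}.
$$

**Proof.** Put $D=R-R'$ and $\Theta=\operatorname{tr}(R-I)_+-\operatorname{tr}(R'-I)_+$. Let $\Pi$ be the spectral projector of $R'$ for the eigenvalues larger than 1, and let $\omega=\|(I-\Pi)u\|$. Computing in an eigenbasis of $R$ that contains $u$, we get

$$
\operatorname{tr}\Pi(R-I)\le\operatorname{tr}(R-I)_+-(\lambda-1)\omega^2.
$$

Since $\operatorname{tr}(R'-I)_+=\operatorname{tr}\Pi(R-I)-\operatorname{tr}\Pi D$, it follows that $\Theta\ge\operatorname{tr}\Pi D+(\lambda-1)\omega^2$.

On the other hand, $u^TDu\ge\lambda-1$ and $D\preceq\lambda I$. By the triangle and Cauchy–Schwarz inequalities,

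$$
\sqrt{\lambda-1}\le\|D^{1/2}u\|\le\sqrt{\operatorname{tr}\Pi D}+\sqrt\lambda\,\omega\le\sqrt{\Bigl(1+\frac\lambda{\lambda-1}\Bigr)\Theta}.
$$

Thus $\Theta\ge(\lambda-1)^2/(2\lambda-1)$. The ordered eigenvalues satisfy $\lambda_j(R')\le\lambda_j(R)\le\lambda$, and the logarithm has derivative at least $1/\lambda$ on $[1,\lambda]$. So $\Psi(R)-\Psi(R')\ge\Theta/\lambda$. ∎

**Proof of theorem 1.** Start with $T$ equal to the set from lemma 1. While $\|R_T\|>1+\delta$, take a leading unit eigenvector $u$ of $R_T$, and add to $T$ a set provided for $u$ by condition 3.1.

The bound in lemma 2 is increasing in $\lambda$. So every step lowers $\Psi(R_T)$ by at least $\delta^2/((1+\delta)(1+2\delta))\ge\delta^2/6$. As $\Psi\ge0$, the process stops with

$$
|T|\le n\bigl(1+32.4\,\kappa/\delta^2\bigr)\le34\,n\kappa/\delta^2.\qquad∎
$$

Ivanov, Phillips, and Miller regularizations constrain the norm, the empirical error, or both. Theorem 1 covers such constraints in the following form.

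**Corollary 1.** *Let $\mathcal Y$ be an ellipsoid and $r,\eta>0$. Suppose that for every $y\in\mathcal Y$, some combination $f$ of $n$ units $K_{x_i}$ satisfies $\|f\|_K\le r$ and $\mathcal E_y(f)\le\eta^2$. Then there is one set $T$ with $|T|\le34n^2\ln(em/n)$ such that, for every $y\in\mathcal Y$, some $f\in V_T$ satisfies $\|f\|_K\le2r$ and $\mathcal E_y(f)\le(2\eta)^2$.*

**Proof.** Endow $\mathbb R^m\oplus\mathcal H_K$ with the squared norm $\|u\|^2/(m\eta^2)+\|f\|_K^2/r^2$. Take $v_i=(\mathcal Ke_i,K_{x_i})$, where $e_i$ is the $i$th coordinate vector, and $Ay=(y,0)$. Then $\operatorname{dep}_n\le2$, and theorem 1 with $\delta=1$ gives $\operatorname{ind}_N\le4$. ∎

**Remark 1.** Adding the worst remaining target at each step is the greedy principle of reduced basis methods (Binev et al., 2011). Counting the available subspaces is the idea behind nonlinear Kolmogorov widths (Temlyakov, 1998).

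Such counting explains only one of the two factors $n$. By lemma 1, $R_\emptyset$ has at most $6.4\kappa$ eigenvalues above 3. So some linear space of dimension $O(n\ln m)$ is always as good as $n$-term approximation, up to a factor 3. The second factor $n$ is the price of building a good space from kernel units.

## 4 Estimates for Binary and Bounded Labels

A method may be accurate for all binary labels without being accurate on all of $\mathbb B$. The next theorem needs only the weaker hypothesis.

**Theorem 2.** *Consider problem 1.1 with any psd kernel, any input sample, and any $\gamma>0$. Let $1\le n\le m$ and $0<\varepsilon<1$. If $\operatorname{dep}_n(\{\pm1\}^m)\le\varepsilon$, then*

$$
\operatorname{ind}_N([-1,1]^m)\le16\,\varepsilon\qquad\text{for every }N\ge76\,n^2\ln(em/n)\log_2(1/\varepsilon).
$$

**Proof.** Let $\Delta^*(T)$ be the maximum of $\Delta(T,\cdot)$ over the cube. By convexity, it is attained at a vertex. Also $\Delta^*(\emptyset)\le1$, as $\Phi_y(0)\le1$ on the cube. It therefore suffices to show that whenever $\Delta^*(T)=\rho^2>16\varepsilon$, one can halve $\Delta^*$ by adding at most $76n\kappa$ centers.

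Put $T_0=T$. While $\Delta^*(T_{s-1})>\rho^2/2$, pick a maximizing vertex $y_s$ and a set $S$ of size $n$ with $\Delta(S,y_s)\le\varepsilon$, and let $T_s=T_{s-1}\cup S$. Suppose that $t$ steps have been made. The vectors $w_s=(P_{T_s}-P_{T_{s-1}})Ay_s$ are orthogonal to each other and to the range of $P_T$, and

$$
\|w_s\|^2=\Delta(T_{s-1},y_s)-\Delta(T_s,y_s)\ge7\rho^2/16.
$$

Let $u_s=w_s/\|w_s\|$ and $\xi=\sum_sg_su_s$, with independent standard gaussians $g_s$. We estimate $W=\mathbb E\max_{y\in\{\pm1\}^m}\langle Ay,\xi\rangle$ in two ways.

First, $\sum_i|\langle Ae_i,u_s\rangle|\ge\langle Ay_s,u_s\rangle=\|w_s\|$. Hence,

$$
W=\sqrt{\frac2\pi}\sum_i\Bigl(\sum_s\langle Ae_i,u_s\rangle^2\Bigr)^{1/2}\ge\sqrt{\frac2{\pi t}}\sum_s\sum_i|\langle Ae_i,u_s\rangle|\ge0.527\,\rho\sqrt t.
$$

Second, for a vertex $y$, choose $S$ of size $n$ with $\Delta(S,y)\le\varepsilon$. Splitting $(I-P_T)Ay$ by the projector $P_{T\cup S}$ gives

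$$
\langle Ay,\xi\rangle\le\rho\,\|(P_{T\cup S}-P_T)\xi\|+\frac\rho4\|\xi\|.
$$

Each $P_{T\cup S}-P_T$ is a projector of rank at most $n$. So inequality A.1 yields

$$
W\le(1+\sqrt2)\rho\sqrt\kappa+\rho\sqrt t/4.
$$

The two estimates together give $t\le76\kappa$. ∎

## 5 Lower Estimates for the Gaussian Kernel

In view of remark 1, one might expect $n$ times a power of $\ln m$ centers to suffice. The next theorem shows that this is false.

**Theorem 3 (quadratic lower bound).** *Let $K(u,v)=e^{-\|u-v\|^2}$. For every $\varepsilon\in(0,1)$, there is $C=C(\varepsilon)$ with the following property. Let $h,n,m$ be positive integers such that*

$$
n\ge3\cdot16^h,\qquad\ln m\ge C\,n^{1/h}\ln n,
$$

*and let*

$$
N=\frac{n^2\ln m}{C\,36^h}.
$$

*Then there exist $x_1,\dots,x_m\in\mathbb R^m$, $\gamma>0$, and a random label vector $Y\in\{\pm1\}^m$ such that the following hold:*

*i. $\operatorname{dep}_n(\mathbb B)\le\varepsilon$.*

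*ii. For every value $y$ of $Y$, some combination $f$ of $n$ units $K_{x_i}$ has $\Phi_y(f)\le\varepsilon$.*

*iii. Let $\mathcal T$ be a nonempty family of subsets of $[m]$, each of size at most $N$, with $\ln|\mathcal T|\le n\ln m/(C\,12^h)$. Then*

$$
\mathbb E\,\min_{T\in\mathcal T}\ \min_{f\in V_T}\mathcal E_Y(f)\ge1-\varepsilon .
$$

*In particular, $\operatorname{ind}_N(\{\pm1\}^m)\ge1-2\varepsilon$.*

The proof has two parts. We first construct a linear system whose $n$-sparse solutions approximately represent every unit vector in a space of dimension about $n\ln m$. In this system, each dimension represented on a *common* support costs about $n$ coordinates. We then embed the system in a gaussian Gram matrix.

### 5.1 A Linear System with Many Sparse Solutions

The construction borrows three ideas:

- tree hashing (Wegman & Carter, 1981);
- unique neighbors in expanders (Sipser & Spielman, 1996; Capalbo, Reingold, Vadhan, & Wigderson, 2002);
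- signed combinations of local assignments tied by linear consistency equations, as in hardness proofs for lattice problems (Arora, Babai, Stern, & Sweedyk, 1997; Dinur, Kindler, Raz, & Safra, 2003).

In this section, $a\ge2$, $t\ge1$, and $p\ge2^{10}t^2$ are integers. We let $b=8a$ and $\Sigma=[p]$. The first lemma is the usual probabilistic construction of an expander.

**Lemma 3.** *There are maps $\phi_1,\dots,\phi_b:\Sigma^a\to\Sigma$ with the following property. Every $F\subseteq\Sigma^a$ with $1\le|F|\le t$ has an element $\alpha$ such that $\phi_j(\alpha)\notin\phi_j(F\setminus\{\alpha\})$ for at least $b/2$ indices $j$.*

**Proof.** Choose all values independently and uniformly. Fix $F$ of size $s$, and reveal the $bs$ values $\phi_j(\alpha)$, $\alpha\in F$, one at a time. Call a value a repeat if it equals an earlier value of the same map. Given the past, this has probability at most $t/p$. So the probability of at least $bs/4=2as$ repeats is at most $2^{bs}(t/p)^{2as}$.

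There are at most $p^{as}$ sets of size $s$, and

$$
\sum_{s\ge1}p^{as}\,2^{8as}(t/p)^{2as}=\sum_{s\ge1}(2^8t^2/p)^{as}<1.
$$

Thus, for some choice of maps, every such $F$ has fewer than $b|F|/4$ repeats. In a group of two or more equal values of one map, at least half are repeats. So fewer than $b|F|/2$ pairs $(j,\alpha)$ take part in a collision, and the claim follows by averaging over $\alpha$. ∎

Fix these maps. For a finite set $\mathcal I$, define $H_j:\mathbb R^{\mathcal I\times\Sigma^a}\to\mathbb R^{\mathcal I\times\Sigma}$ by

$$
(H_ju)(i,\sigma)=\sum_{\alpha:\,\phi_j(\alpha)=\sigma}u(i,\alpha).
$$

**Lemma 4.** *Let $U\subseteq\mathbb R^{\mathcal I\times\Sigma^a}$ be a subspace whose vectors are all supported in one set of at most $t$ coordinates. Then*

$$
\sum_{j=1}^b\dim H_jU\ge\frac b2\dim U.
$$

**Proof.** We use induction on $\dim U$. If $U\ne\{0\}$, choose $i$ such that

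$$
F=\{\alpha:u(i,\alpha)\ne0\text{ for some }u\in U\}
$$

is nonempty, and take $\alpha\in F$ from lemma 3. The subspace $U'=\{u\in U:u(i,\alpha)=0\}$ has codimension one in $U$.

For at least $b/2$ indices $j$, we have $(H_ju)(i,\phi_j(\alpha))=u(i,\alpha)$ for all $u\in U$. For these indices, $\dim H_jU\ge\dim H_jU'+1$. For the others, $\dim H_jU\ge\dim H_jU'$. Summing over $j$ completes the induction. ∎

We write $\mathbb R^T$ for the space of vectors supported in $T$.

**Proposition 2.** *Let $h\ge1$ be an integer and $0<\theta<1$, and assume also $p\ge3a^h/\theta$. Put*

$$
n_0=\sum_{l=0}^hb^la^{h-l},\qquad q=n_0p^a,\qquad k_0=\Bigl\lfloor\frac{(a-1)\ln p}{\ln(3/\theta)}\Bigr\rfloor,\qquad k=a^hk_0.
$$

*There are a psd $q\times q$ matrix $Q$ with unit diagonal and a $k\times q$ matrix $B$ with $\|B\|\le1$ such that the following hold:*

*i. For every $z\in\mathbb R^k$ with $\|z\|\le1$, there is $c\in\ker Q$ with $\|Bc-z\|\le2\theta$ and $\|c\|\le q$. It has at most $2n_0$ nonzero entries, and they sum to zero.*

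*ii. For every $T\subseteq[q]$ with $|T|\le t$,*

$$
\dim B\bigl(\ker Q\cap\mathbb R^T\bigr)\le|T|/(4a)^h.
$$

**Proof.** *The system.* Index the $q$ coordinates by triples $(s,i,\alpha)$, where $s\in[b]^l$, $i\in[a]^{h-l}$, $\alpha\in\Sigma^a$, and $0\le l\le h$. We call $l$ the level. For all $l<h$, $s\in[b]^l$, $j\in[b]$, $i\in[a]^{h-l-1}$, $r\in[a]$, and $\sigma\in\Sigma$, impose

$$
\sum_{\alpha:\,\phi_j(\alpha)=\sigma}c\bigl(s,(i,r),\alpha\bigr)=\sum_{\alpha:\,\alpha_r=\sigma}c\bigl((s,j),i,\alpha\bigr). \tag{5.1}
$$

Let $\Gamma$ be the matrix of this homogeneous system. Its entries are $0$ or $\pm1$. A column has $b$ nonzero entries at level 0, $a$ at level $h$, and $a+b$ at the other levels. Let $D$ be the diagonal matrix of column norms. Its entries lie in $[1,3\sqrt a]$ and depend only on the level.

*Sparse solutions.* Choose any words $w(\emptyset,i)\in\Sigma^a$, $i\in[a]^h$, and define recursively

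$$
w\bigl((s,j),i\bigr)=\Bigl(\phi_j\bigl(w(s,(i,1))\bigr),\dots,\phi_j\bigl(w(s,(i,a))\bigr)\Bigr).
$$

Let $c_w(s,i,\alpha)$ be 1 if $\alpha=w(s,i)$ and 0 otherwise. Then $c_w$ solves system 5.1 and has $n_0$ nonzero entries.

*The matrices.* The unit sphere of $\mathbb R^{k_0}$ has a $\theta$-net with at most $(3/\theta)^{k_0}\le p^{a-1}$ points. Multiply these points by $0,1/p,\dots,(p-1)/p$. This gives a map $\nu$ from $\Sigma^a$ to the unit ball whose range contains 0 and comes within $\theta\|\zeta\|+1/p$ of every $\zeta$ in that ball. Define

$$
B_0c=\Bigl(\sum_\alpha c(\emptyset,i,\alpha)\,\nu(\alpha)\Bigr)_{i\in[a]^h},\qquad B=\frac{B_0D^{-1}}{\sqrt q},\qquad Q=D^{-1}\Gamma^T\Gamma D^{-1}.
$$

The columns of $B_0$ have norm at most 1, so $\|B\|\le1$. The matrix $Q$ is psd with unit diagonal, and $\ker Q=D\ker\Gamma$.

(i) Split $z$ into $a^h$ blocks of length $k_0$, and choose $w(\emptyset,i)$ so that $\nu(w(\emptyset,i))$ approximates block $i$. Then

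$$
\|B_0c_w-z\|\le\theta+a^{h/2}/p\le2\theta.
$$

Choose also $w_0$ with $B_0c_{w_0}=0$, and let $c=\sqrt q\,D(c_w-c_{w_0})$. Then $Bc=B_0c_w$ and $\|c\|^2\le18an_0q\le q^2$. The entries of $c$ sum to zero on every level.

(ii) Let $W=\ker\Gamma\cap\mathbb R^T$, so that $B(\ker Q\cap\mathbb R^T)=B_0W$. Let $W_s$ be the space of restrictions of vectors of $W$ to the coordinates with first index $s$. By system 5.1, $H_jW_s$ is a linear image of $W_{(s,j)}$. Lemma 4 therefore gives

$$
\sum_{j=1}^b\dim W_{(s,j)}\ge4a\dim W_s.
$$

The spaces $W_s$, $s\in[b]^h$, are supported on disjoint subsets of $T$. Iterating the last inequality, we get

$$
|T|\ge\sum_{s\in[b]^h}\dim W_s\ge(4a)^h\dim W_\emptyset\ge(4a)^h\dim B_0W.\qquad∎
$$

### 5.2 From the Linear System to a Data Sample

The sample will consist of $k$ large groups of points, which carry the labels, and $q$ further points, which carry the linear system. Any one unit centered in a group is almost useless. A similar device, many individually uninformative points, appears in Hinrichs, Novak, and Vybíral (2008).

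**Proof of theorem 3.** *Step 1: Parameters.* Put

$$
\theta=\frac\varepsilon{21},\qquad a=\Bigl\lfloor\tfrac18(n/3)^{1/h}\Bigr\rfloor\ge2,\qquad p=\bigl\lfloor m^{1/(11a)}\bigr\rfloor.
$$

Define $n_0,k_0,k$ as in proposition 2, and let $t=\lfloor\theta k(4a)^h\rfloor$. The choice of $a$ gives

$$
2n_0\le\tfrac{16}7(8a)^h\le n\le3(12a)^h .
$$

For large $C$, the hypothesis on $m$ implies $p\ge n^{C/2}$. Also $k,t\le n^3\ln p$ and $n\ge48$. So if $C$ is large enough in terms of $\theta$ alone, then

$$
p\ge\max\bigl\{2^{10}t^2,\ 3a^h/\theta,\ k,\ n,\ 1152/\theta^6\bigr\},\qquad k_0\ge\max\Bigl\{\frac1\theta,\ \frac{\ln m}{88\ln(3/\theta)}\Bigr\}.
$$

Take also $C\ge792\ln(3/\theta)/\theta$. Since $a^h\ge n/(3\cdot12^h)$, we obtain

$$
\theta k\ge\frac{n\ln m}{C\,12^h},\qquad\theta k(4a)^h\ge N. \tag{5.2}
$$

Let $Q$ and $B$ be given by proposition 2. Append fewer than $k$ coordinates, extending $Q$ by an identity block and $B$ by zero columns, so that the new $q$ satisfies $m=kM+q$ with an integer $M$. Both conclusions of the proposition persist.

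We have $q\le p^{a+1}\le p^{3a/2}$, so $m\ge p^4q^6$ and $M\ge p^3q^6/2$. With $L=3q^3/\theta^2$, it follows that

$$
M\ge64\,tL^2/\theta^2,\qquad m\ge L,\qquad q/m\le\theta^2. \tag{5.3}
$$

*Step 2: The inputs.* Let $J$ be the $kM\times k$ matrix whose columns are the normalized indicator vectors of $k$ disjoint groups of size $M$. Let $\lambda\in(0,1]$ be the least positive eigenvalue among all principal submatrices of $Q$, and put $\tau=\theta\lambda/6$. Define

$$
G=\begin{pmatrix}(1-L/M)I+LJJ^T&\tau JB\\[2pt]\tau B^TJ^T&G_2\end{pmatrix},\qquad G_2=\Bigl(1-\frac{\tau^2}L\Bigr)Q+\frac{\tau^2}LI.
$$

The diagonal entries of $G$ equal 1. The upper left block is positive definite, and so is its Schur complement $G_2-\tau^2B^TB/(L+1-L/M)$. Hence $G$ is positive definite. With the projector $P=JJ^T\oplus0$, we also have

$$
G\preceq LP+(q+1)I. \tag{5.4}
$$

For small $\beta>0$, consider the matrix with entries $-\ln(1-\beta(1-G_{ij}))$. Its diagonal is zero. On vectors $v$ with zero sum, its quadratic form is $-\beta v^TGv+O(\beta^2)\|v\|^2$, which is nonpositive if $\beta$ is small enough. By Schoenberg's theorem, its entries are the squared distances between some points $x_1,\dots,x_m\in\mathbb R^m$. Their gaussian Gram matrix is exactly

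$$
\mathcal K=(1-\beta)\mathbf 1\mathbf 1^T+\beta G.
$$

Let $\gamma=3\beta q/(\theta m)$. Finally, let $Y=(\sqrt MJ\xi,\mathbf 1)$ with $\xi$ uniform on $\{\pm1\}^k$. Thus each group receives one random sign, and the last $q$ labels equal 1.

*Step 3: Items i and ii.* Let $y=(y',y'')$ have norm at most 1. Put $z=J^Ty'$ and $y^\perp=(I-P)y$. Take $c$ from proposition 2(i), and let $f$ have the coefficient vector $(0,c)/(\beta\tau)$. It uses at most $n$ units.

Since $Qc=0$ and $c$ has zero sum, the vector of values of $f$ at the inputs is $(JBc,\tau c/L)$. This is within $2\theta+q/L\le3\theta$ of $Py$. Moreover, $\|f\|_K^2=\|c\|^2/(\beta L)$, so $m\gamma\|f\|_K^2\le\theta$. Hence,

$$
m\Phi_y(f)\le\bigl(\|y^\perp\|+3\theta\bigr)^2+\theta\le\|y^\perp\|^2+8\theta. \tag{5.5}
$$

To bound the optimum from below, let $\bar y$ be the projection of $y^\perp$ onto the constant vectors, and let $v=y^\perp-\bar y$. The first block of $y^\perp$ has zero sum, so $\|\bar y\|^2\le q/m\le\theta^2$. By inequalities 5.3 and 5.4,

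$$
v^T\mathcal Kv=\beta v^TGv\le\beta(Lq/m+q+1)\le3\beta q=\theta m\gamma.
$$

We now apply to equation 2.3 the inequality $y^TZ^{-1}y\ge2v^Ty-v^TZv$, valid for positive-definite $Z$. It gives

$$
m\min\Phi_y\ge2v^Ty-\|v\|^2-\theta\ge\|y^\perp\|^2-3\theta. \tag{5.6}
$$

After rescaling $y$ and $f$ by $\sqrt m$, inequalities 5.5 and 5.6 give $\operatorname{dep}_n(\mathbb B)\le11\theta$. This proves item i. Since $\|(I-P)Y\|^2=q$, inequality 5.5 also gives an $n$-term $f$ with $\Phi_Y(f)\le q/m+8\theta\le9\theta$. This proves item ii.

*Step 4: A fixed set of centers reaches few group directions.* Let $|T|\le N$, so that $|T|\le t$ by inequalities 5.2. Let $T''$ be the part of $T$ among the last $q$ indices, and put

$$
Z_T=B\bigl(\ker Q\cap\mathbb R^{T''}\bigr).
$$

By proposition 2(ii), $\dim Z_T\le\theta k$. We claim that

$$
\operatorname{dist}(J^Tv',Z_T)\le\theta\|v\|\qquad\text{for every }v=(v',v'')\in G\,\mathbb R^T. \tag{5.7}
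$$

Write $v=G(d,g)$ with $(d,g)\in\mathbb R^T$. As $d$ has at most $t$ nonzero entries,

$$
\|J^Td\|\le\sqrt{t/M}\,\|d\|. \tag{5.8}
$$

We also have $(I-JJ^T)v'=(1-L/M)(I-JJ^T)d$. Since $L/M\le1/4$ and $t/M\le1/2$, this implies $\|d\|\le2\|v\|$.

Split $g=g_0+g_1$, with $g_0\in\ker Q\cap\mathbb R^{T''}$ and $g_1\in\mathbb R^{T''}$ orthogonal to that space. Because $Q$ is psd, that space is the kernel of the principal submatrix indexed by $T''$. So $g_1^TQg_1\ge\lambda\|g_1\|^2$, and therefore $g_1^TG_2g\ge\lambda\|g_1\|^2$. Since $G_2g=v''-\tau B^TJ^Td$ has norm at most $3\|v\|$, we get $\|g_1\|\le3\|v\|/\lambda$.

Finally,

$$
J^Tv'-\tau Bg_0=(L+1-L/M)J^Td+\tau Bg_1.
$$

The norm of this vector is at most $\bigl(4L\sqrt{t/M}+3\tau/\lambda\bigr)\|v\|\le\theta\|v\|$. This proves claim 5.7.

*Step 5: Item iii.* The value vector of every $f\in V_T$ lies in $G\,\mathbb R^T+\mathbb R\mathbf 1$. Let $\Pi_T$ be the orthogonal projector onto this space. Let $\hat J$ be $J$ with $q$ zero rows appended, and put $\Lambda_T=\hat J^T\Pi_T\hat J$. Then $0\preceq\Lambda_T\preceq I$.

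By claim 5.7, for every unit vector $z\perp Z_T$, the projection of $\hat Jz$ onto $G\,\mathbb R^T$ has norm at most $\theta$. Including the constant vector adds at most 1 to the trace. Hence,

$$
\operatorname{tr}\Lambda_T\le\dim Z_T+\theta^2k+1\le3\theta k.
$$

For $f\in V_T$,

$$
m\,\mathcal E_Y(f)\ge m-\|\Pi_TY\|^2\ge m-2M\xi^T\Lambda_T\xi-2q.
$$

By inequalities 5.2, $\ln|\mathcal T|\le\theta k$. So inequality A.2 gives $\mathbb E\max_{T\in\mathcal T}\xi^T\Lambda_T\xi\le10\theta k$. The expectation in item iii is therefore at least $1-20\theta-2\theta^2\ge1-\varepsilon$.

The last assertion of the theorem follows from items ii and iii with $\mathcal T=\{T\}$. ∎

Theorem 3 shows that the estimates of sections 3 and 4 are sharp in two senses.

- **Exact order.** Fix $h$ and $\varepsilon<1/18$. Then $N$ is a constant multiple of $n^2\ln m$, and $\operatorname{ind}_N>16\varepsilon$. So at fixed accuracy, the number of centers in theorems 1 and 2 is optimal up to a constant factor whenever $\ln m$ is at least a fixed positive power of $n$.
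- **Exact exponent for polynomial sample size.** Fix $\zeta\in(0,1]$, and let $h=\lfloor\zeta\ln n/\ln36\rfloor$. For large $n$, we have $n\ge3\cdot16^h$ and $n^{1/h}\le36^{2/\zeta}$. So the theorem applies with $m$ polynomial in $n$, and it gives $N\ge n^{2-\zeta}\ln m/C$.

**Remark 2.** Item iii places no restriction on the coefficients or the norm of $f$. It therefore applies to all four regularization techniques and to any other way of fitting the coefficients. Being an average, it also covers randomized selection of centers.

For fixed $h$, it even covers selection rules that receive a small multiple of $n\ln m$ bits of arbitrary information about the labels. In contrast, $n\log_2m$ bits suffice to name the $n$ centers of item ii.

**Remark 3.** The separation also holds for the expected error. Let the input distribution be uniform on $x_1,\dots,x_m$, with noiseless outputs $Y_i$, so that $\mathcal E_Y$ is the expected error. Consider a learner that picks at most $N$ centers among the sampled inputs without consulting the outputs. Its error averages at least $1-\varepsilon$, however large the i.i.d. sample is. Yet $m\ln(m/\delta)$ examples reveal all the labels with probability at least $1-\delta$, and then $n$ centers attain error $\varepsilon$.

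**Remark 4.** The example also shows that theorem 1 can be far stronger than estimates based on the effective dimension. Here $\mathcal K$ has the eigenvalue $\beta(1-L/M)$ with multiplicity at least $k(M-1)\ge m/4$. Hence,

$$
\operatorname{tr}\mathcal K(\mathcal K+m\gamma I)^{-1}\ge\frac{\theta m}{24q}\ge\sqrt m.
$$

Theorem 1 nevertheless attains excess $2\varepsilon$ on $\mathbb B$ with $O(n^2\ln m)$ label-independent centers.

## 6 Estimates for Integration and Recovery

Let $\mathcal H_K$ be an RKHS on a set of $m$ points that carries a finite measure $\mu$. Let $e_n(\omega)$ be the least worst-case error, over the unit ball of $\mathcal H_K$, of an $n$-point quadrature formula for $\int f\omega\,d\mu$. Let $g_N$ be the least worst-case $L_2(\mu)$ error of linear recovery from $N$ function values. Put

$$
e_n^*=\max_{\|\omega\|_{L_2(\mu)}\le1}e_n(\omega).
$$

The inequality $g_n\ge e_n^*$ is a standard route to lower bounds for recovery (Hinrichs, Krieg, Novak, & Vybíral, 2022, equation 1). The next theorem determines how much it can lose.

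**Theorem 4.** *The following hold:*

*i. For every such space, $1\le n\le m$, and $0<\delta\le1$, one has $g_N\le\sqrt{1+\delta}\,e_n^*$ whenever $N\ge34n^2\ln(em/n)/\delta^2$.*

*ii. For $\varepsilon,h,n,m,N$ as in theorem 3, there is an RKHS on $[m]$, with counting measure, such that $e_n^*\le\varepsilon$ and $g_{\lfloor N\rfloor}\ge1-\varepsilon$.*

**Proof.** (i) Let $v_i=K_{x_i}$ and $A\omega=\int\omega(x)K_x\,d\mu(x)$, so that $A^*$ is the embedding into $L_2(\mu)$. By the reproducing property, $e_n(\omega)=\min_{|S|\le n}\|(I-P_S)A\omega\|$.

The interpolant $P_Tf$ has worst-case recovery error $\|A^*(I-P_T)\|$. Considering the functions that vanish on $T$ shows that no method using these points does better. So $g_N=\min_{|T|\le N}\|(I-P_T)A\|$, and theorem 1 applies.

(ii) We use the objects from the proof of theorem 3. Let $\tau'=\frac12\theta^2\sqrt{\lambda/q}$ and

$$
A(d,g)=\bigl(J^Td+\tau'Bg,\ \ \theta d,\ \ \theta Q^{1/2}g/\sqrt q\bigr).
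$$

Take the kernel with matrix $A^TA$. Its units correspond isometrically to the columns of $A$.

For $(d,g)$ of norm at most 1, the vector $A(d,g)$ is within $2\theta$ of $(J^Td,0,0)$. By proposition 2(i), the latter is within $2\theta$ of $A(0,c/\tau')=(Bc,0,0)$ for some $n$-sparse $c$. So $e_n^*\le4\theta$.

Now let $|T|\le N$ and $v=A(d,g)$ with $(d,g)\in\mathbb R^T$. Split $g=g_0+g_1$ as in step 4. Then $\|d\|\le\|v\|/\theta$ and $\|g_1\|\le\sqrt{q/\lambda}\,\|v\|/\theta$. By inequalities 5.3 and 5.8, the first component of $v$ is within $\theta\|v\|$ of $Z_T$.

Choose a unit vector $z\perp Z_T$. Then $\|P_T(z,0,0)\|\le\theta$. Since $A(Jz,0)=(z,\theta Jz,0)$, we get $\|(I-P_T)A\|\ge1-2\theta$. ∎

## 7 On Algorithms for Label-Independent Centers

The proof of theorem 1 converts a label-dependent method into a label-independent one. Suppose that a deterministic procedure, such as kernel matching pursuit, returns $n$ centers with excess at most $\varepsilon$ for every label vector in an ellipsoid.

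First, call it on a uniformly random unit vector of the space $E$ from lemma 1. With probability at least $1/2$, the returned set is one that the procedure returns with probability at least $\frac12\binom mn^{-1}$. The proof of lemma 1 applies to such a set and gives $\Psi\le5.4\kappa+4\ln2$.

Then call the procedure repeatedly on the leading eigenvector of the current residual matrix, and keep all the returned centers. On the same event, $O(\kappa/\delta^2)$ calls produce a set with excess at most $(1+\delta)\varepsilon$ on the whole ellipsoid. Only artificial label vectors are used, and the remaining work is linear algebra. By theorem 3, no general conversion can return fewer centers by more than a constant factor, for fixed $\delta$.

Three limits of these results should be noted. The sample in theorem 3 is specially constructed and high-dimensional, and its Gram matrix is ill conditioned, so no claim is made about typical data. Both competitors are required to place their centers at the inputs. Finally, for polynomial $m$, a factor $n^\zeta$, with $\zeta$ arbitrarily small, remains between the upper and lower bounds.

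## Appendix: Tools from Matrix Analysis and Probability

For the first two facts, see Horn and Johnson (2013).

*Weyl's inequalities.* If $R'\preceq R$ are symmetric, their ordered eigenvalues satisfy $\lambda_j(R')\le\lambda_j(R)$. If $R-R'$ has rank at most $n$, then their numbers of eigenvalues above, or below, any threshold differ by at most $n$.

*Fischer's inequality.* The determinant of a positive-definite matrix is at most the product of the determinants of its compressions to a subspace and to its orthogonal complement.

*Schoenberg's theorem* (Schoenberg, 1935). Let a symmetric $m\times m$ matrix have zero diagonal and a nonpositive quadratic form on the vectors with zero sum. Then it is the matrix of squared distances of $m$ points in $\mathbb R^{m-1}$.

We also use two standard maximal inequalities.

**Proposition 3.** *The following hold:*

*i. Let $g$ be a standard gaussian vector and $F_1,\dots,F_s$ linear maps of norm at most 1 and rank at most $n$. Then*

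$$
\mathbb E\max_j\|F_jg\|\le\sqrt n+\sqrt{2\ln s}. \tag{A.1}
$$

*ii. Let $\xi$ be uniform on $\{\pm1\}^k$ and $0\preceq\Lambda_j\preceq I$ for $j=1,\dots,s$. Then*

$$
\mathbb E\max_j\xi^T\Lambda_j\xi\le4\ln s+2\max_j\operatorname{tr}\Lambda_j. \tag{A.2}
$$

**Proof.** (i) Each $\|F_jg\|$ is a 1-Lipschitz function of $g$ with mean at most $\sqrt n$. The bound follows from gaussian concentration and the maximal inequality for subgaussian variables (Boucheron, Lugosi, & Massart, 2013, theorem 5.5 and section 2.5).

(ii) Let $g$ be a standard gaussian vector independent of $\xi$. For $0\preceq\Lambda\preceq I$,

$$
\mathbb E\,e^{\xi^T\Lambda\xi/4}=\mathbb E\,e^{g^T\Lambda^{1/2}\xi/\sqrt2}\le\mathbb E\,e^{g^T\Lambda g/4}=\det(I-\Lambda/2)^{-1/2}\le e^{(\operatorname{tr}\Lambda)/2}.
$$

Sum over $j$ and apply Jensen's inequality. ∎
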